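# Symmetry is the only cost: Universality of Gaussian-initialized ReLU networks under layerwise schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent can emulate any efficient learning algorithm if the network is wired and initialized for that purpose. It has remained open how much of this power survives on regular networks, whose training cannot tell the input coordinates apart. We prove that, under layerwise training, this symmetry is the only loss. Consider a fully connected ReLU network with i.i.d. Gaussian weights, trained on the square loss with i.i.d. data from a non-degenerate distribution on the hypercube. Step sizes and weight decay may vary with the layer and with time, but are chosen independently of the data and the initialization. Then single-sample SGD learns a problem in polynomial time if and only if its orbit under signed permutations is efficiently learnable from samples. Population gradient descent learns it if and only if that orbit is efficiently learnable from correlational statistical queries. Both statements tolerate adversarial inverse-polynomial noise on every parameter at every step. In particular, such networks learn parities of every degree by SGD. By gradient descent they learn the truncated staircases that were conjectured to separate regular networks from statistical query algorithms.

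## 1 Introduction

Neural networks trained by SGD can learn everything that is efficiently learnable [2], and networks trained by limited-precision gradient descent (GD) match statistical query algorithms [3]. These theorems place the learning algorithm in the wiring and the initial weights. To exclude such constructions, Abbe, Boix-Adserà, Brennan, Bresler and Nagaraj [1] introduced *regular* networks, which have homogeneous connections between layers and i.i.d. symmetric weights. They showed that a regular network trained layer by layer learns staircase functions, and left open whether the emulation theorems have regular counterparts. We study the general form of their question:

> *Exactly which problems can a regular network learn in polynomial time?*

We impose three requirements. (1) *A standard model*: a multilayer perceptron with ReLU activations, Gaussian initialization and the square loss. (2) *Oblivious training*: every sample comes from the target distribution, all neurons of a layer follow the same update rule, and the hyperparameters see neither the data nor the weights. (3) *Polynomial precision*: no information may be hidden in exponentially small digits.

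**What symmetry forbids** Training such a network commutes with permutations and sign changes of the input coordinates [4, 5]. If it learns a target, it therefore learns the whole orbit of that target. The monomial $x_1\cdots x_{n/2}$ is hard for GD for this reason: its orbit is hard for statistical queries.

**What was thought to be forbidden as well** The truncated staircase $\sum_{i=j}^n x_1\cdots x_i$ has an easy orbit, because an algorithm can start at the full monomial and remove one variable at a time. It was conjectured in [1] that regular networks cannot learn it by GD when $j$ and $n-j$ both grow. This would be an obstruction beyond symmetry.

**Main results** For layerwise training there is no further obstruction.

**Theorem 1.1** (Informal statement of Theorems 2.2 and 2.3). *A Gaussian-initialized fully connected ReLU network, trained with a suitable oblivious layerwise schedule, learns a family of non-degenerate distributions on the hypercube in polynomial time*

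- *by single-sample SGD, if and only if the orbit of the family is efficiently learnable from samples;*
- *by population GD, if and only if that orbit is efficiently learnable from correlational statistical queries.*

The schedule need not be tailored to the problem: one schedule competes with all short programs of a given running time (Corollary 3.3). The schedules we construct are far from those used in practice, and we do not settle the case of one constant step size shared by all layers (Section 4).

### 1.1 Related Work

**Emulation results** The closest results are those of Abbe and Sandon [2] and of Abbe, Kamath, Malach, Sandon and Srebro [3]. We take from them the idea of computing in the forward pass and using gradient updates as memory. Their networks, like that of Welper [6], contain the computation before training begins. Goel, Kakade, Kalai and Zhang [7] use random initialization, but in a recurrent convolutional architecture with so few parameters that random restarts find a short program. Our network has no weight sharing, and training itself has to build the computation.

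**The cost of symmetry** Abbe and Boix-Adserà [5] derive lower bounds from equivariance, building on Ng [4]. They characterize *weak* learning on the hypercube by fully connected networks, using a discrete initialization for the upper bound. We characterize learning to arbitrary accuracy, from Gaussian initialization. Abbe, Cornacchia, Hązła and Kougang-Yombi [8] exhibit an obstruction beyond symmetry: with the correlation loss, noisy GD on Gaussian-initialized two-layer networks fails on the full parity. Corollary 3.1 shows that this obstruction is absent in our setting.

**Hierarchical models of data** The theorem of [1] uses a sparse random graph, quadratic activations, regularization, and training of one neuron at a time. The merged-staircase property [9] and leap complexity [10] concern targets with a bounded number of relevant coordinates. Recent work proves that deep networks learn certain deep hierarchical models [11, 12], separates depths algorithmically [13], and separates SGD from fixed features [14]. Each of these results treats a particular family of targets.

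### 1.2 Organization

Section 2 gives the model, the theorems and an overview of the proof. Section 3 derives consequences, and Section 4 discusses limitations. The full proofs are in Appendices A–F.

## 2 Regular networks provably emulate every efficient learner, up to symmetry

### 2.1 Architecture

The network has $L$ hidden layers of width $m$:
$$h_0=x\in\{-1,1\}^n,\qquad h_l=(W_lh_{l-1}+b_l)_+,\qquad f(x)=a\cdot h_L+c .$$
All parameters are independent at initialization. The entries of $W_1,\dots,W_L,a$ are $\mathcal N(0,2/m)$, and those of $b_1,\dots,b_L,c$ are $\mathcal N(0,1)$. This network is regular in the sense of [1]. The proof also allows the customary variance $2/n$ in the first layer.

### 2.2 Loss function

Let $P$ be a distribution of $(x,y)$ on $\{-1,1\}^n\times[-1,1]$, and let $g(x)=\mathbb E[y\mid x]$. We train on $\frac12(f(x)-y)^2$ and measure the excess loss $\ell_P(f)=\frac12\mathbb E(f(x)-g(x))^2$. For a signed permutation $\pi$, let $\pi P$ be the law of $(\pi x,y)$.

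**Definition 2.1.** $P$ is *$\nu$-non-degenerate* if $\mathbb E\,Q(x)^2\ge\nu^{-1}\sum_S\hat Q(S)^2$ for every multilinear polynomial $Q$ of degree at most two.

The uniform distribution has $\nu=1$. Product distributions whose means are bounded away from $\pm1$ have $\nu=\mathrm{poly}(n)$. The input distribution need not be known.

### 2.3 Training

The *tensors* of the network are $W_1,b_1,\dots,W_L,b_L,a,c$. A *schedule* gives a step size $\eta_{t,k}\ge0$ and a weight decay $\lambda_{t,k}\in[0,1]$ for each time $t$ and tensor $w_k$. The update is
$$w_k^{t+1}=(1-\lambda_{t,k})\,w_k^t-\eta_{t,k}\nabla_k\hat\ell_t(w^t)+\mathrm{noise}. \tag{1}$$
Here $\hat\ell_t$ is the average loss on $B$ fresh samples from $P$, and $B=\infty$ means the population loss. The derivative of the ReLU at zero is taken to be zero.

A *training procedure of size $\Gamma$* has width, depth, number of steps and step sizes at most $\Gamma$. Its schedule is sampled in time $\Gamma$, independently of the data and the initialization. The noise is arbitrary, subject to each entry being at most $1/\Gamma$ in absolute value, and it is also added to the initialization. Each choice of noise gives a *run*. A run is *bounded* if $|f|$ and the entries of $\nabla_kf$ are at most $\Gamma$ on the whole cube whenever $\eta_{t,k}>0$.

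We compare training procedures with two kinds of *learners of size $T$*. Both are randomized algorithms with description length and running time at most $T$, and both output a circuit $H:\{-1,1\}^n\to[-1,1]$.

- A *sample learner* receives i.i.d. samples, each label with an arbitrary error of at most $1/T$.
- A *query learner* adaptively submits circuits $\varphi:\{-1,1\}^n\to[0,1]$. It receives $\mathbb E\varphi(x)$ and $\mathbb E[y\varphi(x)]$, each with an arbitrary error of at most $1/T$.

For Boolean labels these are the usual sample and statistical query models [15]. Let $\mathrm{Succ}(\mathcal A,P,\epsilon)$ be the probability that $\mathcal A$ achieves excess loss at most $\epsilon$ for *every* admissible choice of errors. For a training procedure, we also require every run to be bounded.

### 2.4 Theoretical result

**Theorem 2.2** (Emulation). *Let $\mathcal A$ be a query learner of size $T$ and $B\in\{1,2,\dots,\infty\}$, or let $\mathcal A$ be a sample learner of size $T$ and $B=1$. For all $\nu\ge1$ and $\epsilon,\delta\in(0,1/2)$ there is a training procedure $\mathcal N$, with batch size $B$ and size $\mathrm{poly}(n,T,\nu,1/\epsilon,1/\delta)$, such that*
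$$\mathrm{Succ}(\mathcal N,P,\epsilon_0+\epsilon)\ \ge\ \mathbb E_\pi\,\mathrm{Succ}(\mathcal A,\pi P,\epsilon_0)-\delta$$
*for every $\nu$-non-degenerate $P$ and every $\epsilon_0\ge0$. Here $\pi$ is a uniformly random signed permutation. The procedure is constructed from $\mathcal A$ in polynomial time.*

Call a sequence of families $\mathcal P_n$ *efficiently learnable* in one of these models if size $\mathrm{poly}(n,1/\epsilon,1/\delta)$ suffices for $\mathrm{Succ}(\cdot,P,\epsilon)\ge1-\delta$ on all $P\in\mathcal P_n$. The *orbit* of $\mathcal P_n$ consists of all $\pi P$ with $P\in\mathcal P_n$.

**Theorem 2.3** (Characterization). *Let $\mathcal P_n$ consist of $\mathrm{poly}(n)$-non-degenerate distributions.*

1. *$\mathcal P_n$ is efficiently learnable by training procedures with $B=1$ if and only if its orbit is efficiently learnable by sample learners.*
2. *$\mathcal P_n$ is efficiently learnable by training procedures with $B=\infty$ if and only if its orbit is efficiently learnable by query learners.*

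### 2.5 Proof overview

The schedule turns the wide random network, from the bottom up, into a copy of a narrow network with $K$ neurons per layer. It must do so without knowing a single weight or sample. To *shrink* a tensor is to apply weight decay with step size zero, and to *wipe* it is to shrink it to zero.

**Algorithm 1: AssembleNetwork**

1. Run Calibrate (Appendix C).
2. For $l=3,\dots,L-1$, run BuildLayer$(l)$ (Appendix D).
3. Connect layer $L-1$ to the output, and fit the output bias.

**Step 1: Hide the labels.** We make the output bias very large, with known magnitude. A gradient step on $W_l$ then adds a chosen multiple of $p_ih_{l-1}$ to the row of each active neuron $i$. Here $p$ is the Gaussian vector sent back by the untouched upper layers.

**Step 2: Address the rows.** Steps on the bias move it from its initial value $q$ to $q-\vartheta p$. Neurons switch off in the order of $q_i/p_i$, and each keeps the row it had at that moment. This divides the layer into $K$ groups whose rows can be set separately.

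**Step 3: Address the columns.** Each layer is built so that its $j$th group switches on when the ratio of two bias scales, which we call *clocks*, crosses a value $s_j$. Weight decay can move this ratio in both directions. A second difference of the resulting activation patterns isolates any one group. Together with Step 2, this writes an arbitrary $K\times K$ matrix.

**Step 4: Read the data.** When the residual is of constant size, a gradient step stores a correlation with the label, which later layers can read. The first two layers provide an unknown, nearly affine image of $x$. Moments of that image determine $x$ up to a signed permutation, and this is the only place where symmetry costs anything.

**Error propagation** A gradient update copies the error in one layer's activations into the next layer's weights, which could cause exponential growth with depth. We prevent this by giving each layer a fresh clock. The patterns used to build a layer then depend only on the two layers below it.

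## 3 Hierarchical structure and beyond

### 3.1 Staircases, truncated staircases and composable chains

Call $g=\sum_S\hat g(S)\prod_{i\in S}x_i$ *$k$-composable* if its Fourier support has an ordering with the following property. Each set lies within Hamming distance $k$ of the symmetric difference of at most $k$ sets chosen from its predecessors and $[n]$.

**Corollary 3.1.** *Fix $k$. For every batch size, a training procedure of size $\mathrm{poly}(n,M,1/\epsilon,1/\delta)$ learns, on uniform inputs, every $k$-composable $g:\{-1,1\}^n\to[-1,1]$ whose nonzero Fourier coefficients have magnitude at least $1/M$.*

*Proof.* The class is closed under signed permutations, and each member has at most $M^2$ nonzero coefficients. A query learner estimates the coefficient of every set reachable from those already found. It keeps the sets whose estimate exceeds $1/(2M)$ in magnitude, and repeats. This finds the support with $(nM)^{O(k)}$ queries. Apply Theorem 2.2. ∎

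After normalization, this covers the staircase functions of [1] and the composable chains proposed in its Section 3.3. It also covers the full parity and every truncated staircase. (The summand of the latter is printed in [1] as $\chi_{i:k}$, while the discussion there indicates $\chi_{1:i}$. For $k=n$, both readings are $1$-composable.) So the conjectured separation fails once layerwise schedules are allowed.

### 3.2 Parities and smoothed decision trees

**Corollary 3.2.** *Training procedures of polynomial size with $B=1$ learn all parities on uniform inputs. They also learn polynomial-size decision trees under smoothed product distributions.*

*Proof.* Gaussian elimination learns the orbit of the parities. Decision trees are learnable from samples in polynomial time, with high probability, when the coordinate means are independently and uniformly perturbed in intervals of constant length that stay away from $\pm1$ [16]. This model is invariant under signed permutations. Apply Theorem 2.2 in both cases. ∎

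The second problem was raised for regular networks in [1, Section 3.1].

### 3.3 One schedule for all problems

**Corollary 3.3.** *For each kind of learner, the procedure in Theorem 2.2 can be chosen to depend only on $(n,T,\nu,\epsilon,\delta)$, so that the conclusion holds for all learners of size $T$ whose code has at most $\log_2T$ bits.*

*Proof.* As in Levin's universal search (see [7]), run all of the fewer than $2T$ such programs for $T$ steps. Return the hypothesis with the smallest estimate of $\mathbb EH^2-2\mathbb E[yH]$. In the sample model, polynomially many samples make these estimates accurate for all circuits of size $T$ at once. Apply Theorem 2.2 to this learner. ∎

## 4 Limitations

The theorems describe what a standard network can do under some oblivious schedule. They do not explain why common schedules work. Ours treats weights and biases separately, uses strong weight decay, and temporarily makes the loss large. The polynomials have high degree, and the depth grows with the running time of the learner.

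If all tensors must share one constant step size, both the characterization and the truncated-staircase conjecture remain open. Our result shows that a proof of that conjecture would have to use the restriction on the schedule. Regularity, Gaussian initialization, the activation, the loss and limited precision are together insufficient.

## A Formal statement of the assembly result

### A.1 Basic definitions

We write $u\cdot v$ and $|u|$ for the Euclidean inner product and norm. On $\mathbb R^m$ we also use $\langle u,v\rangle=u\cdot v/m$ and its norm $\|u\|$. The matrix $u\otimes v$ maps $h$ to $\langle v,h\rangle u$. Matrix norms are operator norms, $\odot$ is the entrywise product, and $q_l$ is the initial value of $b_l$.

Appendix B defines features $\Phi:\{-1,1\}^n\to\mathbb R_+^n$ from the initialization, with two parameters $M$ and $\zeta$.

**Definition A.1** (Register program). A program has $K>n$ registers $v(x)\in\mathbb R^K$, initially $(1,\Phi(x),0,\dots,0)$. It has two kinds of instructions.

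- Linear$(A)$ sets $v(x)\leftarrow(Av(x))_+$.
- Probe$(\theta,J)$, with $\theta\in\{3,4\}$ and $J\in\{1,m\}$, draws $J$ fresh batches. It forms the average $\bar v$ of $(\theta+y-\mathbb Ey)v(x)$ over them, and adds the scalar $\bar v\cdot v(x)$ to every register.

No two probes are consecutive. The last instruction is linear, and the first $K-1$ rows of its matrix vanish. The program has *size $N$* if its length, $K$, $M$, $1/\zeta$ and all $|A_{jk}|$ are at most $N$.

Put $\epsilon'=m^{-1/6}$. An *evaluation* at $x$ runs the program with arbitrary errors of at most $\epsilon'$ per register, added at the start and after each instruction. Each $\bar v$ may be formed from arbitrary evaluations of the preceding instructions at the points of its batches. The program is *safe* if all registers in all evaluations are at most $N$ in absolute value.

**Proposition A.2** (Assembly). *There is an absolute constant $C$ with the following property. Take a program of size $N$, let $m\ge N^C$, and let $L$ be the length of the program plus $5$. There is a training procedure of size $m^{O(1)}$, and a sign $\xi$ determined by the initialization and the first batch, such that the following holds outside an event of probability $N^{O(1)}/m$.*

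*Suppose that the conclusions of Lemma B.1 hold and that the program is safe when run with labels $\xi y$. Then every run is bounded. At its end, each $x$ has an evaluation with*
$$|\xi(f(x)-c)-v_K(x)|\le\epsilon' .$$

In Appendices C and D we use the following terms, with absolute implied constants.

- A quantity is *tame* if its norm is at most $m^{O(1)}$.
- It is *negligible*, written $\mathrm{negl}$, if its norm is at most $m^{O(1)}/\Lambda$. Here $\Lambda$ is a fixed power of $m$, chosen large after all implied constants.
- $X\approx Y$ means that $X-Y$ has norm at most $N^{O(1)}m^{-1/5}$. This is less than $\epsilon'$ when $C$ is large.
- *With high probability* means outside an event of probability $N^{O(1)}/m$. No such event will depend on the noise.

We take $\Gamma=\Lambda^{20}$. The number of steps will be tame, so the total noise added to a tensor has norm at most $\Lambda^{-19}$. Rounding the schedule to $O(\log m)$ bits is absorbed in this bound.

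### A.2 Proof organization

Appendix B shows that $\Phi$ is nearly affine. Appendix C obtains control of the gradient. Appendix D proves Proposition A.2. Appendix E expresses any learner as a register program, and Appendix F proves the theorems.

## B Correctness of the input layers: a nearly affine image of the cube

Write the initial $W_1$ as $\sqrt{2/m}\,Z$. Let $\iota=M_0/m$, where $M_0$ is a large constant times $n/\delta$. Using the initial $W_2$, define
$$d=W_2(q_1)_+,\qquad D_2(s)=(sq_2+d)_+ .$$
For $j\in[n]$, define
$$\Delta_j=\frac{D_2(1+(2j-2)\iota)-2D_2(1+(2j-1)\iota)+D_2(1+2j\iota)}{\iota},$$
$$\Phi_j(x)=\Delta_j\cdot\big(W_2(q_1+\zeta Zx)_+\big)_+ .$$

**Lemma B.1.** *There is $M=(n/\delta)^{O(1)}$, with $M\ge M_0$, such that for $\zeta\le1/M$ and $m\ge M$ the following hold with probability at least $1-\delta$.*

*(a) The vectors $\Delta_j$ are nonnegative and supported in a set $I$ of size at most $M$. On $I$, their entries are at most $M$ and $|q_{2,i}+d_i|\le M\iota$.*

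*(b) There are $G\in\mathbb R^{n\times n}$ and $g_0\in\mathbb R^n$ with $\|G\|,\|G^{-1}\|,|g_0|\le M$ and $|\Phi(x)-g_0-\zeta Gx|\le M\zeta^{3/2}$ for all $x$.*

*Proof.* Here poly means $(n/\delta)^{O(1)}$, and each of the finitely many events below is arranged to fail with probability a small multiple of $\delta$.

Let $D=\mathrm{diag}(\mathbf 1\{q_1>0\})$, and let $\Pi$ project onto the orthogonal complement of $(q_1)_+$. Then $\Pi D$ is a projection of rank about $m/2$, independent of $Z$. By Gaussian concentration, $\|(q_1)_+\|^2\in[1/3,2/3]$, $\|DZ\|\le\sqrt m$, and the singular values of $\Pi DZ$ are at least $\sqrt m/2$. Write
$$(q_1+\zeta Zx)_+=(q_1)_++\zeta DZx+e(x).$$
If $z_i$ is the $\ell_1$ norm of row $i$ of $Z$, then $|e_i(x)|\le\zeta z_i\mathbf 1\{|q_{1,i}|\le\zeta z_i\}$. Hence $\mathbb E\max_x\|e(x)\|^2=O(n^3\zeta^3)$, and Markov's inequality gives $\|e(x)\|\le\mathrm{poly}\cdot\zeta^{3/2}$ for all $x$.

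Condition on the first layer. The pairs $(d_i,q_{2,i})$ are i.i.d. Gaussian, with independent coordinates of constant-order variance. With $t_i=-d_i/q_{2,i}$,
$$\Delta_{j,i}=|q_{2,i}|\,\big(1-|t_i-1-(2j-1)\iota|/\iota\big)_+ .$$
So the supports are disjoint subsets of $I=\{i:1\le t_i\le1+2n\iota\}$. Integration in polar coordinates gives three facts:

- $\mathbb E|I|=O(nM_0)$.
- For $r<1$, the expected number of $i\in I$ with $|d_i|\notin[r,1/r]$ is $O(nM_0r^2)$.
- For each $i$ and $j$, the probability that $d_i\ge1$ and $\Delta_{j,i}\ge1/4$ is $\Omega(\iota)$.

Therefore $|I|\le\mathrm{poly}$, we have $1/\mathrm{poly}\le|d_i|\le\mathrm{poly}$ on $I$, and every $j$ has an index of the third kind. This proves (a).

The matrix $W_2\Pi$ is independent of $(d,q_2)$. For a fixed vector $z$, the entry $(W_2\Pi z)_i$ is centered Gaussian with variance at most $2\|z\|^2$, and the remaining part of $(W_2z)_i$ is at most $2|d_i|\|z\|$ in magnitude. A union bound gives $|(W_2z)_i|\le\mathrm{poly}\cdot\|z\|$ for all $i\in I$ and all $z$ of the form $DZx$ or $e(x)$.

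Thus, for $i\in I$, the pre-activation in the definition of $\Phi$ has the sign of $d_i$ for all $x$. The expansion in (b) and the upper bounds on $G$ and $g_0$ follow, with row $j$ of $G$ equal to
$$\sum_{i:\,d_i>0}\Delta_{j,i}(W_2DZ)_i .$$
Given also $(d,q_2)$, these rows are independent Gaussian vectors with covariance at least $\mathrm{Id}/32$. Each is therefore at distance $\Omega(\delta/n)$ from the span of the others, which gives $\|G^{-1}\|\le\mathrm{poly}$. ∎

## C Correctness of Calibrate: gradient steps of known size

For $\xi=\pm1$, use the initial parameters to define
$$S=\{i:q_{L,i}>0,\ \xi a_i>0\},\qquad a_S=\xi a\odot\mathbf 1_S,\qquad F=a_S\cdot q_L,\qquad F_0=\frac{\sqrt{2m}}{2\pi}.$$
With high probability $|a_S|^2\approx1/2$ and $F/F_0\approx1$. All events in Appendices C and D are imposed for both fixed values of $\xi$, so the later choice of $\xi$ creates no dependence.

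### C.1 The untouched layers send back a Gaussian vector

For $3\le l\le L-1$, regard $a_S\cdot W_Lh_{L-1}$ as a function of $h_l$, with the initial parameters. Let $m^{-1/2}p_l^\circ$ be its gradient at $h_l=0$.

**Lemma C.1.** *Given all initial parameters except $W_{l+1}$, the entries of $p_l^\circ$ are i.i.d. centered Gaussian. With high probability their variance is $\approx1$ for every $l$, and the following holds. If $\|h_l\|\le1/\Lambda$ and the tensors involved are perturbed by at most $\Lambda^{-10}$, then $h_{L-1}$ is tame and the gradient is $m^{-1/2}p_l^\circ+\mathrm{negl}$.*

*Proof.* At $h_l=0$ the later activations do not depend on $W_{l+1}$. The gradient is $W_{l+1}^\top$ times a vector independent of $W_{l+1}$, which proves the first assertion.

We use the sign symmetrization of Hanin and Nica [17]. For $l<j<L$, write $W_j=\Sigma_j\tilde W_j\Sigma_{j-1}$ and $b_j=\Sigma_j\tilde b_j$, and write $W_L=\tilde W_L\Sigma_{L-1}$. Here $\Sigma_l=\mathrm{Id}$, and the other $\Sigma_j$ are independent uniform diagonal sign matrices. Revealing them in order shows that the activation masks at $h_l=0$ consist of independent fair bits, independent of the $\tilde W_j$. The interior signs cancel in every Jacobian.

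Consequently, applying a mask and the next transposed matrix multiplies the squared norm of the backward vector by $1\pm m^{-1/3}$, with overwhelming probability. The first backward vector $W_L^\top a_S$ has squared Euclidean norm $\approx2|a_S|^2\approx1$. This gives the variance. Similarly, the Jacobian between any two layers has expected squared Frobenius norm at most $2m$. So with high probability all these Jacobians have norm at most $m$.

At $h_l=0$ we also have $\mathbb E\|h_j\|^2\le L$. With high probability all pre-activations have magnitude at least $m^{-2}$, because the biases are standard Gaussian. Now induct on the layer. As long as the masks are unchanged, the change in a pre-activation is a sum of at most $L$ negligible errors, each multiplied by one of the Jacobians above. It is therefore negligible, and the next mask is unchanged too. The same telescoping sum bounds the change in the gradient. ∎

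### C.2 Setting the residual

**Calibrate** wipes $W_3$, multiplies $b_3$ by $\Lambda^{-2}$, and multiplies $W_L$ by $\Lambda^{-1}$. It then takes four gradient steps:

1. on $c$, with step size $\Lambda$;
2. on $b_L$, with step size $m^7/\Lambda$;
3. on $c$, with step size $2$;
4. on $b_L$, with step size $m^7/\Lambda$.

Write $\bar y$ for the mean label of a batch. Let $r_0=c+a\cdot(q_L)_+-\bar y$, with the initial parameters and the first batch used for a gradient step. Set $\xi=\mathrm{sign}(r_0)$.

**Lemma C.2.** *With high probability, after Calibrate and whenever $h_{L-1}$ is tame, the active set of layer $L$ is $S$ and $\xi f(x)=\xi c+F+\mathrm{negl}$.*

*Proof.* With high probability $1/m\le|r_0|\le m$, $m^{-3}\le|a_i|\le1$ and $m^{-2}\le|q_{L,i}|\le m$. The term $W_Lh_{L-1}$ is negligible throughout, by Lemma C.1.

After step 1 the residual $f-y$ is $-\Lambda(r_0+\mathrm{negl})$. Step 2 adds $m^7r_0a_i+\mathrm{negl}$ to the bias of each active neuron. This switches off exactly those with $\xi a_i<0$, with margin at least one. Since $f-c$ is tame, step 3 reverses the residual up to negligible relative error. Step 4 therefore restores the biases on $S$, and does not affect inactive neurons. ∎

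Multiplying $(a,c,y)$ by $\xi$ maps runs to runs. Until the end of Appendix D we make this substitution and assume $\xi=1$. We use two further routines, which change only $c$.

**Charge** wipes $c$ and takes a step on it of size $\Lambda/F_0$. The residual becomes $-\Lambda(\gamma+\mathrm{negl})$ for every $(x,y)$, where $\gamma=(F-\bar y)/F_0\approx1$. A step of size $2$ on $c$ reverses its sign with a tame additive error, so it can be reversed a tame number of times.

Let $\gamma_l$ belong to the call of Charge made while layer $l$ is built, and put $p_l=\gamma_lp_l^\circ$. Suppose that Lemma C.1 applies at layer $l$, and that the active set $\mathsf A$ of that layer is the same for all $x$. Then $\nabla_{h_l}f=\Lambda^{-1}m^{-1/2}(p_l^\circ+\mathrm{negl})$. For any chosen real $t$, the schedule can therefore perform either of the operations
$$b_l\leftarrow b_l+t\,(p_l\odot\mathbf 1_{\mathsf A}),\qquad W_l\leftarrow W_l+t\,(p_l\odot\mathbf 1_{\mathsf A})\otimes\bar h_{l-1}, \tag{2}$$
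where $\bar h_{l-1}$ is the batch average. Apart from noise, the errors are $|t|\cdot\mathrm{negl}$ and $|t|\max_x\|h_{l-1}(x)\|\cdot\mathrm{negl}$, respectively.

**Listen**$(\theta)$ wipes $c$ and takes steps on it of sizes $2,\frac12,\frac13,\dots,\frac1{J_0}$, where $J_0=\lceil F_0/\theta\rceil$. Solving the recursion gives
$$c+F=\frac{-F+2\bar y_1+\bar y_2+\dots+\bar y_{J_0}}{J_0}+\mathrm{negl}.$$
Since $J_0=\Theta(\sqrt m)$, Hoeffding's inequality gives, with high probability,
$$y-f(x)\approx\theta+y-\mathbb Ey\ \ge1\qquad\text{for all }(x,y). \tag{3}$$

## D Correctness of BuildLayer (proof of Proposition A.2)

### D.1 Groups, units and clocks

Put $\mu=1/(8K)$. Choose $0=\vartheta_0<\dots<\vartheta_K$ so that, for independent standard Gaussians $p$ and $q$,
$$\mathbb E\big[p^2\,\mathbf 1\{p>0,\ \vartheta_{j-1}<q/p<\vartheta_j\}\big]=\mu .$$
The whole positive quadrant contributes $1/4$, so $\vartheta_K=O(1)$. In layer $l\ge3$ define
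$$u_{l,j}=p_l\odot\mathbf 1\{p_l>0,\ \vartheta_{j-1}<q_l/p_l<\vartheta_j\}\quad(j\in[K]),$$
$$u_{l,0}=-p_l\odot\mathbf 1\{p_l<0<q_l\},\qquad \bar p_l=p_l\odot\mathbf 1\{q_l>0\}.$$
The vectors $u_{l,j}$ are nonnegative and have disjoint supports, which we call *groups*.

The number $\gamma_l$ and the variance in Lemma C.1 are independent of $(W_{l+1},q_l)$. Conditionally on them, the pairs $(p_{l,i},q_{l,i})$ are i.i.d. Gaussian with independent coordinates. So with high probability, for all indices,
$$\|u_{l,j}\|^2\approx\mu\ \ (j\ge1),\qquad\|u_{l,0}\|^2\approx\tfrac14,\qquad\|p_l\|\le2,\qquad |p_{l,i}|,\ |q_{l,i}-\vartheta_jp_{l,i}|\ge m^{-2}. \tag{4}$$

**Units.** Each layer $1\le l<L$ has a unit $\sigma_l$, initially $\Lambda^{-5}$, and $\sigma_0=1$. From now on $h_l$ and $b_l$ are measured in the unit $\sigma_l$, and $W_l$ in the unit $\sigma_l/\sigma_{l-1}$. The forward equations keep their form by homogeneity.

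A *drop at $l$* shrinks the actual matrix $W_{l-1}$ by the factor $\Lambda^{-2}$, and multiplies $\sigma_{l-1}$ and $\sigma_l$ by the same factor. In units, it leaves $W_1,\dots,W_l$ unchanged and multiplies $b_{l-1}$ and $b_l$ by $\Lambda^2$. While layer $l+1$ is built, $W_{l+1}$ is always measured in the units in force after the drop at $l$. Each unit is dropped at most twice, so the total noise in a tensor is at most $\Lambda^{-10}$ in units.

**Clocks.** After Calibrate, shrink the first two layers so that $W_1=\zeta Z$, $b_1=\kappa_1q_1$ and $b_2=\kappa_2q_2$, with $\kappa_1=\kappa_2=\Lambda$. The numbers $\kappa_l$, here and below, are the *clocks*. The schedule knows them and can lower them by weight decay. Put $\rho=K^{-3}$ and $s_j=1+j\rho$ for $0\le j\le K+1$.

For $l\ge5$, layer $l$ will perform instruction $l-4$. Layer $4$ performs a linear instruction specified in Lemma D.2.

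**Definition D.1.** Layer $l\ge3$ is *built* if
$$W_l=\sum_{j=1}^Ku_{l,j}\otimes\omega_j+\bar p_l\otimes\psi+E,\qquad b_l=-\kappa_l(\bar p_l+e)\ \text{ or } b_l\text{ is wiped}, \tag{5}$$
where $E$ and $e$ are negligible and the following conditions hold.

- For $l=3$: $\psi=0$ and $\omega_j=s_jD_2(1)+m\Delta_j$, with $\Delta_j=0$ for $j>n$.
- For $l\ge4$: with $A$ the matrix of the instruction, and $A=\mathrm{Id}$ for a probe,
$$\omega_j\approx4s_ju_{l-1,0}+\mu^{-1}\sum_kA_{jk}u_{l-1,k},\qquad\langle\omega_j,u_{l-1,0}\rangle=4s_j\|u_{l-1,0}\|^2+\mathrm{negl}. \tag{6}$$
- For a linear instruction, $\psi=0$. For a probe, with $\bar v$ as in Definition A.1,
$$\psi\ge0,\qquad\psi\approx\mu^{-1}\sum_k\bar v_ku_{l-1,k},\qquad\langle\psi,u_{l-1,0}\rangle=\mathrm{negl}. \tag{7}$$

### D.2 With small clocks, built layers run the program

**Lemma D.2.** *Suppose that $\kappa_1=1$, that $b_2$ is wiped, and that layers $3,\dots,l$ are built, each with its clock at most $1/\Lambda$ or its bias wiped. Put $v_{l,j}=\mu^{-1}\langle u_{l,j},h_l\rangle$. Then for every $x$:*

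1. *$\|h_l\|\le N^{O(1)}$, and $\langle u_{l,0},h_l\rangle$ is negligible.*
2. *If $l\ge4$, then $v_l$ is an evaluation of the first $l-4$ instructions.*
3. *Unless layer $l$ is a probe, $h_l\approx\sum_jv_{l,j}u_{l,j}$.*

*Proof.* We have $h_2=(W_2(q_1+\zeta Zx)_+)_++\mathrm{negl}$. We first show that, with high probability, $\langle D_2(1),h_2(x)\rangle\approx C_0$ for all $x$, where $C_0$ is a number known to the schedule.

By Bernstein's inequality and a union bound over the cube, the Gram matrix of $(q_1)_+$ and $(q_1+\zeta Zx)_+$ is within $m^{-1/3}$ of its mean. This mean does not depend on $x$, because $|x|^2=n$. Given the first layer, $\langle D_2(1),h_2\rangle$ is, up to a negligible error, an average of $m$ i.i.d. products $X_+Y_+$ of jointly Gaussian variables. It therefore concentrates in the same way. Finally, $\mathbb EX_+Y_+$ is an explicit function of the covariance matrix [18], Lipschitz when the variances are of constant order. The covariance is nonnegative, so $C_0=\Theta(1)$.

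Now (5) gives
$$h_3\approx\sum_j\big(s_jC_0+\Phi_j(x)\big)u_{3,j},$$
with $\Phi_j=0$ for $j>n$. We assign to layer $4$ the linear map with outputs $v_K/(s_KC_0)$, then $v_j-s_jv_K/s_K$ for $j\in[n]$, and then zeros. It produces the initial registers of the program.

For $l\ge4$, by induction and (4)–(6), the pre-activation of layer $l$ is
$$\approx\ \sum_j(Av_{l-1})_j\,u_{l,j}+\langle\psi,h_{l-1}\rangle\,\bar p_l .$$
For a linear instruction, taking positive parts gives $h_l\approx\sum_j((Av_{l-1})_j)_+\,u_{l,j}$. For a probe, $v_{l-1}\ge0$ and $0\le\langle\psi,h_{l-1}\rangle\approx\bar v\cdot v_{l-1}$. Since $\bar p_l=u_{l,j}$ on group $j$, this scalar is added to every register. This proves items 2 and 3, and safety gives the norm bound.

For every $l\ge3$, the first term of $W_l$ in (5) vanishes on group $0$, and the second contributes a nonpositive input there. So the activation on group $0$ is negligible. ∎

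### D.3 With large clocks, built layers display known patterns

To *display* $s\in[1,s_{K+1}]$ in layer $l$ is to lower the clocks to $\kappa_{l-1}=\kappa$ and $\kappa_l=s\kappa$. For $l=3$ we also set $\kappa_1=\kappa$. The $t$th display uses $\kappa=\Lambda s_{K+1}^{-t}$, and the count restarts after each drop. With this rule no clock ever has to increase, whatever the sequence of values $s$. There will be $O(K^2)$ displays between drops, so $\kappa=\Theta(\Lambda)$.

**Lemma D.3.** *Displaying $s$ in layer $2$ gives $h_2(x)/\kappa=D_2(s)+\mathrm{negl}$. Now let layers $3,\dots,l$ be built, and if $l\ge4$ suppose that $W_{l-1}h_{l-2}$ is tame. There are vectors $D_l(s)$, independent of $x$ and of time, such that displaying $s$ gives $h_l(x)/\kappa=D_l(s)+\mathrm{negl}$, and*
$$D_l(s)=s\,u_{l,0}+\sum_j(\tilde s_j-s)_+\,u_{l,j}+\mathrm{negl},\qquad\tilde s_j\approx s_j . \tag{8}$$

*Proof.* Define $D_l(s)$ to be the value of $h_l/\kappa$ with two changes. Freeze the noise at the start of the displays in layer $l$, and delete the term $W_{l-1}h_{l-2}$ (the term $W_1x$ if $l\le3$). By homogeneity the result does not depend on $\kappa$. The deleted term and the intervening matrices are tame, so the error is negligible. For $l=2$ we recover the earlier $D_2(s)$ up to noise.

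For $l\ge4$, (5) gives $h_{l-1}/\kappa=u_{l-1,0}+\mathrm{negl}$. By (6) and (7), the pre-activation of layer $l$ divided by $\kappa$ is
$$\sum_j\tilde s_ju_{l,j}-s\bar p_l+\mathrm{negl},\qquad\tilde s_j=4s_j\|u_{l-1,0}\|^2\approx s_j.$$
Its positive part is (8). For $l=3$ the same formula holds with $\tilde s_j=s_j\|D_2(1)\|^2+\Delta_j\cdot D_2(1)$. Here $\|D_2(1)\|^2\approx1$ with high probability, and the second term is at most $M^3\iota\approx0$ by Lemma B.1(a). ∎

For $l\ge3$, we choose the rows of layer $l+1$ to be
$$\omega_j=\frac{4s_j}{s_{K+1}}D_l(s_{K+1})+\frac1{\mu\rho}\sum_{k=1}^KA_{jk}\big(D_l(s_{k-1})-2D_l(s_k)+D_l(s_{k+1})\big). \tag{9}$$
By (8), $D_l(s_{K+1})=s_{K+1}u_{l,0}+\mathrm{negl}$, and the $k$th second difference is $\approx\rho u_{l,k}$. Its component along $u_{l,0}$ is negligible, since the coefficient of $u_{l,0}$ in (8) is linear in $s$. So (9) satisfies (6).

In every case, including the rows of layer $3$, the vector $\omega_j$ is a combination of $O(K)$ displayed patterns with known tame coefficients.

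### D.4 Building one layer

Write $p,\bar p,q,W,b$ for the objects of layer $l+1$, where $2\le l\le L-2$.

**Algorithm 2: BuildLayer$(l+1)$**

1. Wipe $W$ and shrink $b$ to $\Lambda^3q$.
2. If the instruction is Probe$(\theta,J)$, run Listen$(\theta)$. Then take $J$ steps on $W$, each scaled to add $(J\mu)^{-1}\big(p^\circ_{l+1}\odot\mathbf 1\{q>0\}\big)\otimes\mathrm{avg}\,[(y-f(x))h_l(x)]$.
3. If $l\ge4$, drop at $l$. In all cases, run Charge.
4. For $j=1,\dots,K$:
   - (a) using displays and (2), add $(p\odot\mathbf 1_{\mathsf A})\otimes\omega_j$ to $W$;
   - (b) add $-\Lambda^3(\vartheta_j-\vartheta_{j-1})(p\odot\mathbf 1_{\mathsf A})$ to $b$;
   - (c) using displays and (2), subtract $(p\odot\mathbf 1_{\mathsf A})\otimes\omega_j$ from $W$.
5. Display $s_{K+1}$ in layer $l$ (display $1$ if $l=2$). Shrink $b$ by the factor $\Lambda^{-5/2}$, and add $-\Lambda^3(p\odot\mathbf 1_{\mathsf A})$ to it.
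6. If $l=2$, lower $\kappa_3$ to $\Lambda$. Otherwise wipe $b_{l-1}$, and lower $\kappa_l$ and $\kappa_{l+1}$ to $1/\Lambda$. If $l=3$, also lower $\kappa_1$ to $1$.

Here $\mathsf A$ is the current active set of layer $l+1$. The schedule does not need to know it.

**Lemma D.4.** *After BuildLayer$(3),\dots,$ BuildLayer$(l+1)$, layers $3,\dots,l+1$ are built.*

*Proof.* We induct on $l$. For $l\ge4$, step 6 of the previous call leaves layers $1,\dots,l$ in the state of Lemma D.2, with $\kappa_{l-1}=\kappa_l=1/\Lambda$. The drop raises these two clocks to $\Lambda$ and does not affect $h_{l-2}$, so Lemma D.3 applies. For $l\le3$ it applies directly.

Throughout steps 2–4, the input $Wh_l$ is at most a tame multiple of $\Lambda^2$. In step 2 this factor comes from the change of units, and in step 4 the factor is only $\Lambda$. The activation $h_{l+1}$ is always at most a tame multiple of $\Lambda^3$ units, so its actual norm is below $1/\Lambda$. Thus Lemmas C.1 and C.2 apply.

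By (4), the biases in steps 2–4 stay at distance at least $\Lambda^3m^{-2}/2$ from zero. They alone determine $\mathsf A$. Initially $\mathsf A=\{q>0\}$. After the $j$th bias step, each neuron that was active has bias $\Lambda^3(q_i-\vartheta_jp_i+\mathrm{negl})$. So exactly group $j$ leaves $\mathsf A$, and it stays out for the rest of step 4.

Step 2 therefore adds $\bar p\otimes\psi+\mathrm{negl}$, where $\psi$ is $(\gamma_{l+1}\mu)^{-1}$ times the average of $(y-f)h_l$ over the $J$ batches. Equation (3) and Lemma D.2 give (7).

In round $j$ of step 4, operations (a) and (c) cancel up to a negligible error, except on group $j$. Their net effect is to add $u_{l+1,j}\otimes\omega_j+\mathrm{negl}$. This gives the formula for $W$ in (5).

In step 5, the displayed pattern has inner product at least $1/2$ with each $\omega_j$, and negligible inner product with $\psi$. Groups $1,\dots,K$ therefore receive input $\Omega(\Lambda m^{-2})$, and all other neurons receive tame input. After the shrinking, the biases have magnitude between $\Lambda^{1/2}m^{-2}/2$ and a tame multiple of $\Lambda^{1/2}$. So groups $1,\dots,K$ become active again and no other neuron changes state. Hence $\mathsf A=\{q>0\}$, and the bias step gives $b=-\Lambda^3(\bar p+\mathrm{negl})$. This is (5) with $\kappa_{l+1}=\Lambda^3$.

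It remains to check that the implied constants do not grow with $l$. They are fixed in the following order.

- The bounds on $E$ and $e$ use only the errors in (2), the noise, and the difference between $h_l/\kappa$ and $D_l(s)$. These need only tame norm bounds on the lower layers, for which it suffices that all earlier errors are at most $1$. In particular, the negligible term in (8) belongs to $\omega_j$ and does not enter $E$.
- The negligible terms in (6) and (7) depend only on the activations of group $0$ in the layer below. These are controlled by $E$ and $e$ in that layer, and by the sign of its $\psi$.
- These bounds control (8), whose numbers $\tilde s_j$ depend only on (4) and, in layer $3$, on the initialization. In turn, (8) controls the first relation in (6).
- The error of each instruction in Lemma D.2 is measured relative to the actual registers of the preceding layer, which are bounded by $N$ by safety.

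In the second item, if the layer below is a probe, its term $\bar p\otimes\psi$ also acts on group $0$ during displays. That contribution is bounded by (7) for that layer, which by Lemma D.2 depends only on the bounds for $E$ and $e$. So no bound depends on itself. ∎

### D.5 Connecting the output

*Proof of Proposition A.2.* Run Calibrate and build layers $3,\dots,L-1$. Wipe $W_L$, run Charge, drop at $L-1$, and display $s_{K-1}$ in layer $L-1$. The active set of layer $L$ is still $S$. Taking $\sigma_L=1$, a single gradient step gives
$$W_L=\frac{2\gamma}{\rho\mu}\,a_S\otimes D_{L-1}(s_{K-1})+\mathrm{negl}.$$
Now wipe $b_{L-2}$, $b_{L-1}$ and $b_L$. By Lemma D.2 and the form of the last instruction, $h_{L-1}\approx v_Ku_{L-1,K}$. By (8), its inner product with the displayed pattern is $\approx\rho\mu v_K$. Hence
$$f-c\approx2|a_S|^2v_K\approx v_K .$$

Each layer took $O(K^2+m)$ steps. Converting from units shows that all step sizes are at most $\Lambda^{13}$. At every gradient step, $|f|=O(m\Lambda)$ and the gradient of $f$ in the trained tensor is tame. So the procedure has size $\Gamma$ and every run is bounded. ∎

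## E Correctness of the register program: it emulates the learner

### E.1 Recovering the cube

Recovering a cube from a linear image is a classical problem [19]. We use the relations $x_i^2=1$ in place of independence of the coordinates, followed by Jennrich's simultaneous diagonalization (see [20]).

**Lemma E.1.** *There are $\zeta=(\delta/n\nu)^{O(1)}$ and a randomized polynomial-time algorithm with the following property. Suppose that $P$ is $\nu$-non-degenerate and that Lemma B.1(b) holds. The algorithm receives the moments of $\Phi$ of degree at most four, to accuracy $\zeta^6$. With probability at least $1-\delta$, it outputs an affine map $R$ with polynomially bounded coefficients such that*
$$\|R(\Phi(x))-\pi_0x\|_\infty\le1/2\quad\text{for all }x,$$
*for some signed permutation $\pi_0$.*

*Proof.* Here poly means $(n\nu/\delta)^{O(1)}$, independently of $\zeta$. Subtract the estimated mean from $\Phi$ and divide by $\zeta$. The result is uniformly within $M\sqrt\zeta$ of $z=Gx+g_1$, for some $|g_1|\le\mathrm{poly}$. So we know the moments of $z$ up to degree four within $\mathrm{poly}\cdot\sqrt\zeta$. We first treat them as exact.

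They determine the quadratic form $Q\mapsto\mathbb EQ(z)^2$ on polynomials of degree at most two. The change of variables between $z$ and $x$ has polynomial condition number on the coefficients. In the variable $x$, every such polynomial is a multilinear polynomial plus $\sum_i\alpha_i(x_i^2-1)$. By non-degeneracy, the kernel of the form consists exactly of the latter sums, and all its other eigenvalues are at least $1/\mathrm{poly}$.

Project two independent standard Gaussian coefficient vectors onto the kernel. The corresponding vectors $\alpha,\alpha'\in\mathbb R^n$ are independent Gaussians whose covariance has eigenvalues in $[1/\mathrm{poly},\mathrm{poly}]$. With probability $1-\delta$, all their entries are at most poly in magnitude, all $|\alpha_i'|\ge1/\mathrm{poly}$, and the ratios $\alpha_i/\alpha_i'$ are $1/\mathrm{poly}$ apart. The last assertion follows from Gaussian anti-concentration after conditioning on $\alpha'$.

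The two Hessians in the variable $z$ are $2G^{-\top}\mathrm{diag}(\alpha)G^{-1}$ and $2G^{-\top}\mathrm{diag}(\alpha')G^{-1}$. The first times the inverse of the second is
$$G^{-\top}\mathrm{diag}(\alpha_i/\alpha_i')\,G^\top .$$
Its unit eigenvectors are the rows of $G^{-1}$, up to order and scaling. For each such eigenvector $w$, the variable $t=w\cdot z$ equals $\pm rx_i+t_0$, with $1/\mathrm{poly}\le r\le\mathrm{poly}$. Since $(t-t_0)^2=r^2$,
$$t_0=\frac{\mathrm{Cov}(t^2,t)}{2\,\mathrm{Var}(t)},\qquad r^2=\mathbb E(t-t_0)^2,$$
and $\mathrm{Var}(t)\ge r^2/\nu$. Thus we obtain $(t-t_0)/r=\pm x_i$.

Every norm, inverse spectral gap and eigenvector condition number above is at most poly. Under these conditions, spectral projections, inverses and simple eigenvectors are poly-Lipschitz in a neighborhood of radius $1/\mathrm{poly}$ [21]. With the approximate moments and finite precision, the final error is therefore at most $\mathrm{poly}\cdot\sqrt\zeta$, uniformly in $x$. Choose $\zeta$ to make this at most $1/2$. ∎

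### E.2 An ideal procedure

Put $\tilde y=\xi(y-\mathbb Ey)$. A *rounded query* $(\varphi,\theta)$, with $\varphi:\{-1,1\}^n\to[0,1]$, has value
$$X=\mathbb E[(\theta+\tilde y)\varphi(x)].$$
It returns $X$ rounded down to the grid $\epsilon_1(\mathbb Z+U)$, where $U$ is a fresh uniform element of $\{0,1/J_1,\dots,1-1/J_1\}$. The answers for $\theta=3$ and $\theta=4$ determine $\mathbb E\varphi$ and $\mathbb E[\tilde y\varphi]$ within $7\epsilon_1$. Functions with a larger range are rescaled. We take $\epsilon_1$ to be a sufficiently small inverse polynomial.

1. **Decode.** Query the moments of $\Phi$ and apply Lemma E.1. Compose with an independent uniform signed permutation. This gives access to the bits $\mathsf b(x)\in\{0,1\}^n$ of $\pi x$, where $\pi$ is uniform.

2. **Collect samples.** For a sample learner, repeat the following $T$ times. Draw a sample $(x^*,y^*)$, and obtain access only to the function
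$$V(x)=(3+\tilde y^*)\big(1+\mathsf b(x^*)\cdot\mathsf b(x)\big).$$
Regress $V$ on $(1,\mathsf b(x))$ using rounded queries. The normal equations have polynomial condition number, by non-degeneracy. Since $3+\tilde y^*\ge1$, the coefficients reveal $\pi x^*$ exactly and $\tilde y^*$ within $1/(2T)$.

3. **Run the learner.** Try every sign $\xi'$ and every $y_0$ in a grid of mesh $1/(2T)$ on $[-1,1]$. For each pair, run $\mathcal A$ for at most $T$ steps with the same coins, on inputs $\pi x$ and labels $\xi'\tilde y+y_0$. Use the stored samples or rounded queries, as appropriate. If it returns $H$, record the candidate $\xi'H(\pi x)$.

4. **Select.** Return the candidate $\tilde H$ with the smallest estimate of $\mathrm{Var}(\tilde H)-2\mathbb E[\tilde y\tilde H]$.

For $\xi'=\xi$ and the value $y_0$ nearest to $\mathbb Ey$, step 3 is an admissible execution of $\mathcal A$ on $\pi P$. Its coins and samples are independent of $\pi$. The objective in step 4 differs from $\mathrm{Var}(g-\xi\tilde H)$ by a constant that does not depend on the candidate. Hence
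$$\tfrac12\mathrm{Var}(g-\xi\tilde H)\le\epsilon_0+\epsilon/2 \tag{10}$$
with probability at least $\mathbb E_\pi\mathrm{Succ}(\mathcal A,\pi P,\epsilon_0)-2\delta$. This event includes the conclusions of Lemmas B.1 and E.1.

The value of each query is independent of its own shift $U$. It lies within distance less than $\epsilon_1/J_1$ of its grid with probability at most $2/J_1$. For a polynomially large $J_1$, with probability $1-\delta$ this happens for no query. We then call the execution *separated*.

### E.3 Implementation by registers

**Lemma E.2.** *For each outcome of its coins, the ideal procedure has a register program of size $N=\mathrm{poly}(n,T,\nu,1/\epsilon,1/\delta)$ with the following property, for $m\ge N^C$. Suppose that the conclusions of Lemmas B.1 and E.1 hold and that the execution is separated. Then, outside an event of probability $N^{O(1)}/m$, the program is safe and every evaluation satisfies $|v_K(x)-1-\tilde H(x)|\le N^{O(1)}\epsilon'$.*

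*Proof.* Constants below stand for multiples of the first register. Registers that are still needed are copied at each instruction.

*Circuits.* Two linear instructions compute $\mathrm{clip}(t)=(3t-1)_+-(3t-2)_+$. Up to $O(\epsilon')$, it returns $0$ if $t\le1/4$ and the first register if $t\ge3/4$. The error in $t$ is thus discarded. The map $\mathrm{clip}(1-t-t')$ is a NOR gate. So all digital computations, including the evaluation of the circuits produced by $\mathcal A$, take polynomially many registers and instructions. The coins are hard-wired.

*Real arithmetic.* A binary number is converted to a real register by one linear instruction. The product of a bit $\mathsf b$ and a value $t\in[0,t_{\max}]$ is $(t-t_{\max}(1-\mathsf b))_+$. So we can compute $R(\Phi(x))$ from the digits of $R$, and clipping gives the bits $\mathsf b(x)$ for every $x$. Products of real values follow from $4tt'=(t+t')^2-(t-t')^2$ and piecewise linear interpolation of the square. This gives the monomials in $\Phi$ to any fixed inverse-polynomial accuracy with $O(1)$ instructions. In the ideal procedure we let the moment queries use these approximations.

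*Probes.* Let $M_1$ bound the registers that must survive a probe. Multiply them by a small $\beta$, keep one register equal to zero, and place the functions to be measured in spare registers. After the probe, the zero register holds the added scalar. Subtracting it from the surviving registers and dividing by $\beta$ restores them with error $O(\epsilon'/\beta)$. They contribute $O(KM_1^2\beta^2)$ to the scalar.

*Samples.* With $B=1$, place $(1,\mathsf b(x))$ in the spare registers and call Probe$(3,1)$. Up to the errors just described, the scalar is the function $V(x)$ of step 2.

*Queries.* Place $1+\alpha\varphi(x)$ in one spare register, with $\alpha>0$ small, and call Probe$(\theta,m)$. The ideal function $\varphi$ is independent of the batches of this probe. By Hoeffding's inequality, the scalar is
$$V'(x)=(\theta+\alpha X)(1+\alpha\varphi(x))+O\big(KM_1^2\beta^2+m^{-1/3}+N^{O(1)}\epsilon'\big).$$
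Hence $\hat X=(V'(x)-\theta-\alpha\theta\varphi(x))/\alpha$ differs from $X$ by $O(\alpha)$ plus $1/\alpha$ times an error of the same order as above. The numbers $K$, $M_1$, $\epsilon_1$ and $J_1$ do not depend on $\alpha$, $\beta$ or $m$. Choose $\alpha$, then $\beta$, which fixes $N$, and finally $m$, so that $|\hat X-X|\le\epsilon_1/(2J_1)$ for all $x$. For each grid point $t\in[-1,7]$, compute
$$\mathrm{clip}\big(\tfrac12+J_1(\hat X-t)/\epsilon_1\big).$$
By separation, these bits encode exactly the ideal answer, for every $x$ and every evaluation.

*Accumulation of errors.* The registers kept for more than $O(1)$ instructions are the constant, $\Phi$, bits, and the functions $V$. Each instruction adds $O(\epsilon'/\beta)$ to their errors. A new bit inherits only the error of the constant. A new $V$ is computed from bits, and has the additional error $O(KM_1^2\beta^2)$ already allowed for above. Every other value is computed from these registers in $O(1)$ instructions, and is then clipped, discarded or output.

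By induction, all bits agree with the ideal execution, and all errors due to $\epsilon'$ are at most $N^{O(1)}\epsilon'$. All registers are polynomially bounded, so enlarging $N$ gives safety. The last instruction converts the digits of $1+\tilde H(x)$ into $v_K$. ∎

## F Proofs of the main theorems

*Proof of Theorem 2.2.* Sample the coins of the ideal procedure, and apply Proposition A.2 to the program of Lemma E.2. Every run is then bounded and satisfies
$$|f(x)-c-\xi(1+\tilde H(x))|\le N^{O(1)}\epsilon'\quad\text{for all }x.$$
Finish with $m$ steps on $c$, of sizes $1,\frac12,\dots,\frac1m$. Up to $N^{O(1)}\epsilon'$, they set $c$ to the average of $y-\xi(1+\tilde H(x))$ over fresh batches. The function $\tilde H$ is independent of these batches and of the noise. By Hoeffding's inequality,
$$\ell_P(f)\le\tfrac12\mathrm{Var}(g-\xi\tilde H)+N^{O(1)}\epsilon' .$$
For polynomially large $m$, (10) bounds this by $\epsilon_0+\epsilon$. The exceptional events have total probability at most $3\delta+N^{O(1)}/m\le4\delta$. Replace $\delta$ by $\delta/4$. ∎

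*Proof of Theorem 2.3.* If the orbit is efficiently learnable, apply Theorem 2.2.

Conversely, let $\mathcal N$ be a training procedure of size $\Gamma$. Replacing $W_1$ by $W_1\pi^{-1}$ preserves the law of the initialization and the set of admissible noises. It maps runs on $P$ to runs on $\pi P$. Hence $\mathrm{Succ}(\mathcal N,\pi P,\epsilon)=\mathrm{Succ}(\mathcal N,P,\epsilon)$, as in [4, 5].

It remains to simulate one run, as in [3]. Sample the initialization to accuracy $1/\Gamma$, which takes polynomial time outside an event of probability $\delta$. Keep all parameters on a grid of mesh $1/(2\Gamma)$.

For $B=\infty$, each gradient coordinate is $\mathbb E[f\,\partial f]-\mathbb E[y\,\partial f]$. On a bounded run, rescaled queries of tolerance a small multiple of $\Gamma^{-4}$ determine the update (1) within $1/(2\Gamma)$. For $B=1$, labels known to the same tolerance suffice. The simulation is therefore an admissible run. Clipping its final output to $[-1,1]$ does not increase the excess loss. This gives an efficient learner of the required kind for the whole orbit. ∎
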